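# Tracking Non-Unique Optimal Allocations with Bandit Information: Direct Tracking Fails, and Which Averages Succeed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hypothesis testing with Gaussian arms in the fixed-confidence setting. The Track-and-Stop algorithm repeatedly estimates the optimal allocation of samples and steers its sample counts towards it. Its direct tracking version follows the latest estimate and is asymptotically optimal when the optimal allocation is unique. We determine its worst-case behavior without this assumption. On a four-armed max–min problem, for every $\varepsilon>0$, there is an instance on which it needs $\Omega(\log^{2-\varepsilon}(1/\delta))$ samples in expectation, although $O(\log(1/\delta))$ suffice. This holds for every tie-breaking rule and every stopping rule with error probability at most $\delta$. The exponent 2 cannot be increased, because forced exploration alone achieves it. We then classify all rules that track a scale-invariant weighted average of past estimates. If the cumulative weight is a concave function of time, the rule is asymptotically optimal on every problem. Otherwise its worst-case exponent is again 2. In particular, any scale-invariant preference for recent estimates over the plain average destroys optimality.

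**Index Terms:** Multi-armed bandit, pure exploration, Track-and-Stop, average tracking, sample complexity.

## I. Introduction

In active hypothesis testing, a learner chooses which of several distributions (arms) to sample until it can answer a question about their means [1]. Examples include finding the best arm, clustering arms, and evaluating a game tree. In the fixed-confidence setting, the answer must be correct with probability at least $1-\delta$, and the cost is the expected number of samples.

The lower bound on this cost is a max–min problem whose solutions are optimal allocations of the samples to the arms. Track-and-Stop [2] solves this problem at the empirical means and then tracks the solution. *Direct tracking* (D-Tracking) pulls the arm that is furthest behind the latest estimated allocation. *Average tracking* pulls the arm that is furthest behind the average of all the estimates so far. Direct tracking is attractive because it discards early, inaccurate estimates.

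The usual analysis of direct tracking requires the optimal allocation to be unique. Uniqueness fails when there are two equally cheap ways to verify the answer. This leaves a basic question about the algorithm: without uniqueness, is it still optimal, does it lose a constant factor, or is it worse? We answer this question for direct tracking and for all scale-invariant weighted averages.

### A. Related Work

Garivier and Kaufmann [2] introduced direct tracking and a cumulative form of average tracking for best arm identification. Direct tracking has since been used for partition identification [4], [5], controlled sensing [6], and clustering with identical means [7]. In these works, uniqueness is proved or assumed.

The closest work is by Degenne and Koolen [8]. They prove that cumulative tracking is asymptotically optimal for single-answer problems without uniqueness. They also show that direct tracking, when fed a prescribed sequence of targets, can fail to converge to the convex hull of those targets. This shows that the standard proof does not extend. It does not determine the sample complexity of the algorithm, whose targets are generated by its own observations. Moreover, convergence to a wrong allocation with positive coordinates would cost only a constant factor. To our knowledge, no lower bound growing faster than $\log(1/\delta)$ was known.

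Average tracking is used in [9], [10], and other optimal methods are given in [11], [12]. Our starting point is the work of Chandran, Reddy and Bhashyam [3] on bandit clustering. They treat the optimal allocations as a convex set, and they use averaging to approach this set without selecting a point in it continuously. On their clustering example, direct and exponentially weighted tracking perform similarly to averaging in simulation. We extend their convexity argument to general testing problems and to a family of weighted averages, and we prove that it fails beyond that family.

### B. Our Contributions

Let $L=\log(1/\delta)$. The following statements use the usual $\sqrt t$ forced exploration. For exploration at rate $t^\gamma$, the exponent 2 becomes $1/\gamma$.

- For testing the sign of $\max\{\min(\mu_1,\mu_2),\min(\mu_3,\mu_4)\}$, direct tracking can need $\Omega(L^{2-\varepsilon})$ samples in expectation (Theorem 3). Tie-breaking plays no role in the failure.
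- Every weighted tracking rule needs at most $O(L^2)$ samples, so the exponent is tight. Weights generated by a concave profile attain the exact asymptotic lower bound (Theorem 2). The case of uniform weights is known [8].
- Every rule with a non-concave profile needs $\Omega(L^{2-\varepsilon})$ samples on some binary testing problem (Theorem 4). This covers exponential forgetting, sliding windows, polynomially increasing weights, and discarding an initial fraction of the estimates.

### C. Paper Organization and Notation

Section II gives the model and Section III the lower bounds that hold for all algorithms. Section IV defines weighted tracking and states its guarantees. Sections V and VI treat direct tracking and general non-concave profiles. Section VII concludes. Proofs are in the appendices.

We write $\mathcal P_K$ for the probability simplex, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm. Unnamed positive constants $c,C$ may change between occurrences. They never depend on $\delta$ or on the time horizon.

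## II. System Model and Preliminaries

### A. Testing problem setup

There are $K$ arms. Arm $a$ produces independent $\mathcal N(\mu_a,1)$ samples. A *problem* is a finite collection of at least two disjoint, nonempty, open subsets of $\mathbb R^K$, called hypotheses. The unknown *instance* $\mu$ lies in their union $\Theta$. Let $\mathrm{Alt}(\mu)$ be the union of the hypotheses that do not contain $\mu$.

### B. Algorithms and performance metric

An algorithm consists of a sampling rule, a stopping time $\tau_\delta$, and a declared hypothesis. We let the sampling rule run forever, so the counts $N_a(t)$ and empirical means $\hat\mu_a(t)$ are also defined after stopping.

**Definition 1.** An algorithm is *$\delta$-probably correct* ($\delta$-PC) if, for every $\mu\in\Theta$, it stops with a wrong declaration with probability at most $\delta$.

The performance metric is $\mathbb E_\mu[\tau_\delta]$.

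## III. Lower Bound

For $w\in\mathbb R_+^K$ and $\mu\in\Theta$, define
$$\psi(w,\mu)=\inf_{\lambda\in\mathrm{Alt}(\mu)}\frac12\sum_a w_a(\mu_a-\lambda_a)^2,\qquad T^*(\mu)^{-1}=\max_{w\in\mathcal P_K}\psi(w,\mu).$$
The function $\psi(\cdot,\mu)$ is an infimum of linear functions, so it is concave and upper semicontinuous. A finite concave function on a polytope is also lower semicontinuous [15, Thm. 10.2]. Hence $\psi(\cdot,\mu)$ is continuous on $\mathcal P_K$, and the set $\mathcal S^*(\mu)$ of its maximizers is nonempty, compact and convex.

**Theorem 1** ([2], [8]). *Every family of $\delta$-PC algorithms satisfies $\liminf_{\delta\to0}\mathbb E_\mu[\tau_\delta]/L\ge T^*(\mu)$.*

A family is *asymptotically optimal* if this ratio converges to $T^*(\mu)$ for every $\mu\in\Theta$. We also need a tail bound, which says that no stopping rule can make up for missing samples.

**Lemma 1.** *Suppose that $\lambda\in\mathrm{Alt}(\mu)$ agrees with $\mu$ outside a set $I$ of arms. For every $\delta$-PC algorithm and every integer $T$,*
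$$\mathbb P_\mu(\tau_\delta>T)\ge\mathbb P_\mu\Big(\max_{a\in I}N_a(T)\le\frac{L}{2\|\mu-\lambda\|^2}\Big)-2\delta^{1/4}.$$

*Proof.* See Appendix A.

## IV. Weighted Tracking Algorithm and its Performance

### A. Algorithm Description

*1) Sampling rule.* Fix weights $\alpha_{t,s}\ge0$, for $1\le s\le t$, with $\sum_s\alpha_{t,s}=1$. Fix $\gamma\in(0,1)$ and a nondecreasing function $\varphi\ge0$ with $\varphi(t)\sim c_0t^\gamma$, where $c_0>0$. The function $\varphi$ may depend on $K$. The choices $(\sqrt t-K/2)_+$ of [2] and $\sqrt{t/K}$ of [3] both have $\gamma=1/2$.

Pull each arm once. Then, for $t\ge K$:

1. Choose any $w(t)\in\mathcal S^*(\hat\mu(t))$, or any $w(t)\in\mathcal P_K$ if $\hat\mu(t)\notin\Theta$. By convention, $w(s)=w(K)$ for $s<K$.
2. Compute the *targets* and the *deficits*
$$X(t)=t\sum_{s=1}^t\alpha_{t,s}w(s),\qquad D(t)=X(t)-N(t).$$
3. If $\min_aN_a(t)<\varphi(t)$, pull a least sampled arm. This is a *forced pull*.
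4. Otherwise, pull an arm with the largest deficit. This is a *tracking pull*.

Direct tracking is the case $\alpha_{t,t}=1$. Average tracking is the case $\alpha_{t,s}=1/t$.

**Definition 2.** A *profile* is a right-continuous nondecreasing function $F:[0,\infty)\to[0,1]$ with $F(0)=0$ and $F(1)=1$. The weights *have profile $F$* if
$$F_t(z):=\sum_{s\le\min(zt,t)}\alpha_{t,s}$$
converges to $F(z)$ at every continuity point of $F$. The scale-invariant weights *generated by $F$* are $\alpha_{t,s}=F(s/t)-F((s-1)/t)$. They have profile $F$.

**Lemma 2.** *The following hold on every sample path.*

1. *$\min_aN_a(t)\ge(1-o(1))\varphi(t)$, where the $o(1)$ term depends only on $K$ and $\varphi$.*
2. *Each arm receives at most $\varphi(t)+1$ initial or forced pulls by time $t$.*
3. *$N_a(t)\le1+\max\{\varphi(t),\max_{s\le t}X_a(s)\}$.*

*Proof.* See Appendix B.

*2) Stopping rule.* Let $Z(t)=\psi(N(t),\hat\mu(t))$, with $Z(t)=0$ if $\hat\mu(t)\notin\Theta$. Stop at the first $t\ge K$ with
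$$Z(t)\ge\Big(1+\frac1{\min_aN_a(t)}\Big)\Big(L+\frac K2\log(1+t)\Big).\tag{1}$$

*3) Declaration rule.* Declare the hypothesis containing $\hat\mu(\tau_\delta)$.

These stopping and declaration rules are used only for the upper bounds. The lower bounds allow arbitrary ones.

### B. Algorithm Performance

**Theorem 2.** *Weighted tracking with the stopping rule (1) is $\delta$-PC. For every problem and every $\mu\in\Theta$:*

1. *$\mathbb E_\mu[\tau_\delta]=O(L^{1/\gamma})$ for all weights;*
2. *$\mathbb E_\mu[\tau_\delta]/L\to T^*(\mu)$ if the weights are generated by a concave profile.*

*Proof.* See Appendix C.

Part 1 uses only forced exploration. Part 2 combines the convexity argument of [3], [8], [9] with the observation that a concave profile makes every target $X_a(t)$ nondecreasing. Such a rule never asks for a sample to be taken back. The next two sections show what happens when it does.

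## V. Direct Tracking and its Performance

The *max–min problem* has four arms and asks whether
$$\max\{\min(\mu_1,\mu_2),\min(\mu_3,\mu_4)\}$$
is positive or negative. This is the sign of the value of a depth-two game tree, in the model of [13]. A positive answer can be verified with either the first pair of arms or the second.

**Lemma 3.** *Suppose that all four means are positive, and let $H_j=\mu_{2j-1}^{-2}+\mu_{2j}^{-2}$. Then $T^*(\mu)=2\min(H_1,H_2)$. If $H_1\ne H_2$, the optimal allocation is unique. It is supported on the pair $j$ with the smaller $H_j$, where it equals $w_a=\mu_a^{-2}/H_j$.*

*Proof.* An alternative must make one mean in each pair negative. Hence
$$2\psi(w,\mu)=\min(w_1\mu_1^2,w_2\mu_2^2)+\min(w_3\mu_3^2,w_4\mu_4^2).$$
If pair $j$ has total weight $m_j$, its term is at most $m_j/H_j$. Equality holds only when its weights are proportional to $\mu_a^{-2}$. ∎

**Theorem 3.** *For every $\varepsilon>0$ there are $b\ge2$ and $c\in(0,1]$ with the following property. Consider the max–min problem at $\mu=(1,b,1,b)$, where $T^*(\mu)<3$. For all sufficiently small $\delta$, every $\delta$-PC algorithm that samples by direct tracking satisfies*
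$$\mathbb P_\mu\big(\tau_\delta>cL^{1/\gamma}\big)\ge cL^{-\varepsilon},\qquad\text{and hence}\qquad\mathbb E_\mu[\tau_\delta]\ge c^2L^{1/\gamma-\varepsilon}.\tag{2}$$

*Proof.* See Appendix D.

The proof exhibits a feedback loop. Call arms 1 and 3 *heavy* and arms 2 and 4 *light*, according to their optimal weights.

- While the light arms receive only forced pulls, their estimates are much noisier than the others. Their noise therefore decides which pair looks cheaper.
- This noise changes sign from time to time, so both heavy arms keep a fixed fraction of the samples.
- The heavy arm of the currently selected pair is then always far behind its target. It takes every tracking pull, and the light arms again receive only forced pulls.

The loop survives until time $T$ with probability at least a small negative power of $T$. By Lemma 1, the algorithm cannot stop until the light arms have order $L$ samples.

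**Remark 1.** The effect also appears near the tie. Let $T=\lfloor cL^{1/\gamma}\rfloor$. Cauchy–Schwarz, applied as in Appendix A, gives
$$\mathbb P_{\mu'}(\tau_\delta>T)\ge\mathbb P_\mu(\tau_\delta>T)^2\,e^{-T\|\mu'-\mu\|^2}.$$
Thus $\mathbb E_{\mu'}[\tau_\delta]=\Omega(L^{1/\gamma-2\varepsilon})$ uniformly over $\|\mu'-\mu\|\le L^{-1/(2\gamma)}$. Almost every such $\mu'$ has a unique optimal allocation. The known guarantees under uniqueness are therefore not uniform, even up to a constant factor, on bounded sets of instances with bounded $T^*$.

## VI. Non-Concave Profiles and their Performance

For general weights, we use a family of problems in which the optimal set can be prescribed. Let $W\subseteq\mathcal P_K$ be a polytope, and let $h_W(\mu)=\max_{w\in W}\langle w,\mu\rangle$. The *mixture problem* for $W$ asks whether $h_W(\mu)$ is positive or negative. It is a polyhedral partition problem of the kind studied in [4].

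**Lemma 4.** *If $h_W(\mu)>0$, then $T^*(\mu)=2/h_W(\mu)^2$ and $\mathcal S^*(\mu)=\arg\max_{w\in W}\langle w,\mu\rangle$. In particular, $\mathcal S^*(\mathbf 1)=W$.*

*Proof.* See Appendix E.

**Theorem 4.** *Suppose that the weights have a non-concave profile. For every $\varepsilon>0$ there are a mixture problem and $c>0$ with the following property. At $\mu=\mathbf 1$, where $T^*(\mu)=2$, every $\delta$-PC algorithm that samples by weighted tracking with these weights satisfies (2) for all sufficiently small $\delta$.*

*Proof.* See Appendix F.

Non-concavity supplies a pattern of past estimates under which the target of some arm decreases. That arm is left with a surplus of samples, which creates a deficit elsewhere that is too large for a light arm to compete with. We use many independent groups of arms, so that at every time some group has just completed the pattern.

Theorems 2 and 4 together give the classification.

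**Corollary 1.** *The weights generated by a profile $F$ are asymptotically optimal on all problems if and only if $F$ is concave. With the stopping rule (1),*
$$\sup_{\text{problems},\ \mu}\ \limsup_{\delta\to0}\frac{\log\mathbb E_\mu[\tau_\delta]}{\log L}=\begin{cases}1&\text{if $F$ is concave,}\\ 1/\gamma&\text{otherwise.}\end{cases}$$

| Rule | Profile on $[0,1]$ | Worst-case exponent for $\gamma=1/2$ |
|---|---|---|
| Plain average | $z$ | 1, with the optimal constant |
| Weights generated by $z^r$, $0<r<1$ | $z^r$ | 1, with the optimal constant |
| Direct tracking | indicator of $z=1$ | 2 |
| Exponential forgetting, or a window of length $o(t)$ | indicator of $z=1$ | 2 |
| Discarding the first fraction $r\in(0,1)$ | $(z-r)_+/(1-r)$ | 2 |
| $\alpha_{t,s}\propto s^r$, $r>0$ | $z^{1+r}$ | 2 |

**Remark 2.** Every concave profile satisfies $F(z)\ge z$ on $[0,1]$. Among the optimal scale-invariant rules, the plain average therefore puts the most weight on recent estimates.

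## VII. Conclusion and Future Directions

The uniqueness assumption in the analysis of direct tracking cannot be removed. Without it, the worst-case exponent is that of forced exploration alone. The same is true of every weighted average with a non-concave profile, while concave profiles generate optimal rules.

Our lower bounds are asymptotic, and their constants are not optimized. They do not decide whether direct tracking fails on other specific problems, such as clustering or linear best arm identification. That question and the extension to other exponential families remain open.

## Appendix A. Proof of Lemma 1

Throughout the appendices, the samples of each arm are drawn in advance. We realize the sum of the first $n$ samples of arm $a$ as $n\mu_a+B_a(n)$, where the $B_a$ are independent standard Brownian motions. With $U_a(u)=e^{-u/2}B_a(e^u)$, we have
$$\hat\mu_a(t)-\mu_a=\frac{U_a(\log N_a(t))}{\sqrt{N_a(t)}}.\tag{3}$$

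Let $n=\lfloor L/(2\|\mu-\lambda\|^2)\rfloor$. Let $E$ be the event that $\max_{a\in I}N_a(T)\le n$, that $\tau_\delta\le T$, and that the hypothesis containing $\mu$ is declared. Then $\mathbb P_\lambda(E)\le\delta$.

The event $E$ depends on the arms in $I$ only through their first $n$ samples. The likelihood ratio of these samples has second moment $e^{n\|\mu-\lambda\|^2}\le\delta^{-1/2}$ under $\lambda$. By Cauchy–Schwarz, $\mathbb P_\mu(E)\le(\delta\cdot\delta^{-1/2})^{1/2}=\delta^{1/4}$. A wrong declaration has probability at most $\delta\le\delta^{1/4}$ under $\mu$. Subtracting these two probabilities proves the lemma. ∎

## Appendix B. Proof of Lemma 2

For part 1, let $t'=t-K\lceil\varphi(t)\rceil$, which is at least $K$ for large $t$. If $\min_aN_a(t)<\varphi(t')$, then all the pulls $t'+1,\dots,t$ are forced. Any $K$ consecutive forced pulls raise the minimum count by at least one. This gives $\min_aN_a(t)\ge\varphi(t)$, a contradiction. Hence $\min_aN_a(t)\ge\varphi(t')\sim\varphi(t)$.

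After an initial or forced pull of $a$ at a time $s\le t$, we have $N_a(s)\le\varphi(t)+1$. This proves part 2.

The deficits sum to zero, so a tracking pull of $a$ at time $s+1$ requires $N_a(s)\le X_a(s)$. Considering the last pull of $a$ proves part 3. ∎

## Appendix C. Proof of Theorem 2

**Correctness.** Let $S_a=N_a(\hat\mu_a-\mu_a)$. The process
$$\prod_a(1+N_a)^{-1/2}\exp\Big(\frac{S_a^2}{2(1+N_a)}\Big)$$
is the standard Gaussian mixture of likelihood ratio martingales [14], and it starts at 1. At a wrong declaration, $\mu\in\mathrm{Alt}(\hat\mu(t))$, so $\sum_aS_a^2/(2N_a)\ge Z(t)$. By (1), the martingale is then at least $1/\delta$. Ville's inequality bounds the probability of this event by $\delta$.

**Concentration.** Fix $\mu$, write $\psi^*=1/T^*(\mu)$, and fix a small $\eta>0$. Within the hypothesis containing $\mu$, the function $\sqrt{2\psi(w,\cdot)}$ is a distance to a fixed set in a seminorm bounded by $\|\cdot\|_\infty$, for every $w\in\mathcal P_K$. We can therefore choose $\xi>0$ such that the $\ell_\infty$ ball of radius $2\xi$ about $\mu$ lies in this hypothesis and
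$$\sup_{w\in\mathcal P_K}|\psi(w,\mu')-\psi(w,\mu)|\le\eta\quad\text{whenever }\|\mu'-\mu\|_\infty\le\xi.\tag{4}$$

Let $E_t$ be the event that $\|\hat\mu(s)-\mu\|_\infty\le\xi$ for all $s\in(\eta t,t]$. By Lemma 2(1), for large $t$,
$$\mathbb P(E_t^c)\le2K\sum_{n\ge c(\eta t)^\gamma}e^{-n\xi^2/2},$$
which is summable in $t$. Consequently, if $E_t$ implies (1) for all $t\ge t_\delta$, then $\mathbb E[\tau_\delta]\le t_\delta+C$.

**Part 1.** On $E_t$, for large $t$, we have $Z(t)\ge\min_aN_a(t)\,\xi^2/2\ge ct^\gamma$. Thus we may take $t_\delta=O(L^{1/\gamma})$.

**Part 2.** A concave profile has a nonincreasing density $f$, and
$$t\alpha_{t,s}=\int_{s-1}^sf(x/t)\,dx$$
is nondecreasing in $t$. Each $X_a(t)$ is therefore nondecreasing. Lemma 2(3) gives $N_a(t)-X_a(t)\le\varphi(t)+1$. Both vectors sum to $t$, so $\|N(t)-X(t)\|_1\le2K(\varphi(t)+1)=o(t)$.

On $E_t$, inequality (4) gives $\psi(w(s),\mu)\ge\psi^*-2\eta$ for $s\in(\eta t,t]$. These times have total weight at least $1-F(\eta)$. By concavity and nonnegativity of $\psi(\cdot,\mu)$,
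$$\psi(X(t)/t,\mu)\ge(1-F(\eta))(\psi^*-2\eta).$$
Uniform continuity on $\mathcal P_K$ and (4) now give $Z(t)\ge t\psi_\eta$ for large $t$, where
$$\psi_\eta=(1-F(\eta))(\psi^*-2\eta)-2\eta.$$

For large $t$, the right side of (1) is at most $(1+\eta)L+\eta t$. We may therefore take $t_\delta=C+(1+\eta)L/(\psi_\eta-\eta)$. Let $\delta\to0$ and then $\eta\to0$. Theorem 1 gives the matching lower bound. ∎

## Appendix D. Proof of Theorem 3

**Step 1: the event.** Take $h$ and $M$ from Lemma 5(2) in Appendix G, applied to the processes $U_2,U_4$. Fix a horizon $T$ and put $\bar u=\log(\varphi(T)+1)$. Let $G_T$ be the event that:

- $|U_2|,|U_4|\le M$ on $[0,\bar u]$;
- for each integer $i$ with $0\le ih\le\bar u$, we have $U_2\ge1$ and $U_4\le-1$ on $ih+[1,2]$, and $U_2\le-1$ and $U_4\ge1$ on $ih+[3,4]$;
- $|B_a(n)|/n\le\zeta n^{-\gamma/2}$ for $a\in\{1,3\}$ and all $n\ge1$.

The constant $\zeta\in(0,1/2]$ is chosen below, independently of $T$. By Lemma 5 and independence of the arms,
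$$\mathbb P(G_T)\ge c(\varphi(T)+1)^{-\varepsilon}.\tag{5}$$
For each fixed vector of counts, the empirical values of $H_1$ and $H_2$ are almost surely different. We remove the countable union of these null events from $G_T$.

**Step 2: the constants.** Call $s$ a *1-time* if $\log\varphi(s)\in ih+[5/4,7/4]$ for some integer $i\ge0$. Call it a *2-time* if $\log\varphi(s)\in ih+[13/4,15/4]$ for some such $i$.

Since $\log\varphi(s)=\gamma\log s+\log c_0+o(1)$, each class contains all integers in intervals $[s_i,e^{1/(5\gamma)}s_i]$ with $s_{i+1}=e^{h/\gamma}s_i$, for large $i$. Each class therefore has positive lower density.

By Lemma 2, there is $s_0\ge4$ such that an arm with no tracking pulls satisfies
$$|\log N_a(s)-\log\varphi(s)|\le1/4\qquad\text{for }s\ge s_0.\tag{6}$$
There are at most $4(\varphi(t)+1)=o(t)$ forced pulls by time $t$. Hence there are constants $\kappa>0$ and $t_0\ge4$ such that the following holds on every sample path:

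> (P) For $t\ge t_0$ and $j\in\{1,2\}$, at least $\kappa t$ of the $j$-times in $[s_0,t)$ are followed by a tracking pull.

Decrease $\kappa$ so that $\kappa\le1/t_0$. None of these constants depends on $b$ or $\zeta$. Choose $b\ge\max(2,2M)$ with $p:=9/b^2<\kappa/2$. Since $\varphi(t)+1\le Ct^\gamma$, we can then choose $\zeta$ such that
$$32\zeta(\kappa t)^{-\gamma/2}<b^{-3}(\varphi(t)+1)^{-1/2}\quad\text{for all }t\ge1.\tag{7}$$

**Step 3: the induction.** We show that on $G_T$, for $4\le t\le T$:

1. no light arm has received a tracking pull by time $t$;
2. at each $j$-time in $[s_0,t)$ that is followed by a tracking pull, the heavy arm of pair $j$ is pulled;
3. $N_1(t),N_3(t)\ge\kappa t$.

These statements hold at $t=4$. Suppose that they hold at $t<T$. By (3), the heavy empirical means lie in $[1/2,3/2]$ and the light ones lie in $[b/2,3b/2]$. By Lemma 3, $w(t)$ is supported on one pair, and its light arm has weight at most $(3/2)^2/(b/2)^2=p$.

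The other heavy arm has at least $\kappa t$ samples. The selected heavy arm therefore has deficit at least
$$(1-p)t-(1-\kappa)t>pt.$$
Every other deficit is at most $pt$. A tracking pull must go to the selected heavy arm, which proves statement 1 at $t+1$.

Suppose that $t\ge s_0$ is a 1-time. By (3), (6) and the definition of $G_T$,
$$\hat\mu_2-\hat\mu_4\ge2(\varphi(t)+1)^{-1/2}.$$
The derivative of $x^{-2}$ has magnitude at least $b^{-3}/2$ on $[b/2,3b/2]$, and at most 16 on $[1/2,3/2]$. Thus
$$\hat\mu_4^{-2}-\hat\mu_2^{-2}\ge b^{-3}(\varphi(t)+1)^{-1/2},\qquad|\hat\mu_1^{-2}-\hat\mu_3^{-2}|\le32\zeta(\kappa t)^{-\gamma/2}.$$
By (7), pair 1 is selected. The case of a 2-time is symmetric. This proves statement 2 at $t+1$.

Statement 3 follows from statement 2 and (P) if $t+1\ge t_0$. Otherwise it follows from $N_a\ge1\ge\kappa t_0$.

**Step 4: conclusion.** On $G_T$, both light arms have at most $\varphi(T)+1$ samples at time $T$. Apply Lemma 1 with $I=\{2,4\}$ and $\lambda=(1,-1,1,-1)$. Take $T=\lceil c'L^{1/\gamma}\rceil$, with $c'$ small enough that $\varphi(T)+1\le L/(2\|\mu-\lambda\|^2)$ for large $L$. By (5),
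$$\mathbb P_\mu(\tau_\delta>T)\ge cL^{-\varepsilon}-2e^{-L/4}.$$
Decreasing the constant gives (2). ∎

## Appendix E. Proof of Lemma 4

Let $\Delta=h_W(\mu)$. Since $h_W(\lambda-r\mathbf 1)=h_W(\lambda)-r$, the closure of $\mathrm{Alt}(\mu)$ is the convex cone $\mathcal C=\{h_W\le0\}$. It contains $\lambda^\circ=\mu-\Delta\mathbf 1$. Hence $\psi(w,\mu)\le\Delta^2/2$ for all $w\in\mathcal P_K$.

Suppose that $w\in W$ and $\langle w,\mu\rangle=\Delta$. For $\lambda\in\mathcal C$, Jensen's inequality gives
$$\sum_aw_a(\mu_a-\lambda_a)^2\ge\langle w,\mu-\lambda\rangle^2\ge\Delta^2.$$
So $w$ is optimal and the optimal value is $\Delta^2/2$.

Conversely, let $w$ be optimal. Then $\lambda^\circ$ minimizes the weighted squared distance over $\mathcal C$. The first-order condition is $\langle w,\lambda-\lambda^\circ\rangle\le0$ for all $\lambda\in\mathcal C$. Taking $\lambda=0$ and $\lambda=2\lambda^\circ$ gives $\langle w,\lambda^\circ\rangle=0$, that is, $\langle w,\mu\rangle=\Delta$. Taking $\lambda=v-h_W(v)\mathbf 1$ gives $\langle w,v\rangle\le h_W(v)$ for every $v$. By separation, $w\in W$. ∎

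## Appendix F. Proof of Theorem 4

**Step 1: a pattern that lowers a target.** We claim that there are $0<x<y$ and $\theta\in(0,1)$ with
$$\theta\,[F(y/\theta)-F(x/\theta)]>F(y)-F(x).\tag{8}$$
Suppose not. Taking $x=\theta y$ shows that the chord slope of $F$ on $[y,y/\theta]$ is at most its chord slope on $[\theta y,y]$. So $F$ is concave on each grid $\{\theta^i:i\in\mathbb Z\}$. The grids with $\theta=2^{-2^{-k}}$ are nested and have dense union. Right-continuity then makes $F$ concave on $[0,\infty)$, a contradiction.

By right-continuity, we may increase $x$ and $y$ slightly so that all four arguments in (8) are continuity points. Let $2\omega\in(0,1]$ be the difference between the two sides.

We have $F(0+)=0$, and the monotone functions $F_t$ converge to $F$ at continuity points. Hence there is $0<\kappa<\min(x,\theta)/2$ such that, for all large $t$ and all integers $t'\in[(\theta-\kappa)t,\theta t]$,
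$$t'\big[F_{t'}(yt/t')-F_{t'}(xt/t')\big]\ge t\big[F_t(\kappa)+F_t(y+\kappa)-F_t(x-\kappa)\big]+\omega t.\tag{9}$$

Let $R_+=[x,y]$ and $R_-=[\kappa,x-\kappa]\cup[y+\kappa,1]$, where the last interval may be empty. Let $J_\pm$ be the closed $\sigma$-neighborhoods of $\gamma\log R_\pm$, with $\sigma>0$ small enough that they are disjoint. Take $m$ and $M$ from Lemma 5(3) for these sets.

**Step 2: the problem.** Put
$$g=\frac{\kappa}{12m},\qquad n_0=\Big\lceil\frac8{g\omega}\Big\rceil,\qquad K=3m+n_0.$$
There are $m$ groups of three arms, and $n_0$ *filler* arms. Group $j$ has *heavy* arms $(j,1),(j,2)$ and a *light* arm $(j,3)$.

Let $p\in(0,g/2]$ be a constant chosen below. Let $W$ consist of the following allocations, indexed by $z\in[0,1]^m$:
$$w_{j,1}=\frac{g\omega}2+gz_j,\qquad w_{j,2}=\frac{g\omega}2+(g+p)(1-z_j),\qquad w_{j,3}=p(1+z_j).$$
The total weight of a group does not depend on $z$. The remaining weight is divided equally among the fillers. For every allocation in $W$:

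- group arms have weight at most $2g$;
- heavy arms have weight at least $g\omega/2$;
- light arms have weight at most $2p$;
- fillers have weight at most $g\omega/8$.

Take $\mu=\mathbf 1$, and write $e_a=\hat\mu_a-1$. The coefficient of $z_j$ in $\langle w,\hat\mu\rangle$ is
$$p\,e_{j,3}+g\,e_{j,1}-(g+p)\,e_{j,2}.\tag{10}$$

**Step 3: the constants and the event.** Choose $t_0$ so that, for all $s\ge t_0$, we have $(\theta-\kappa)s\ge K$, $\theta s+1\le s$, and
$$3m(2gs+\varphi(s)+1)+K(\varphi(s)+1)<\kappa s-1.\tag{11}$$
This is possible because $6mg=\kappa/2$. Set $\kappa_1=\min\{1/t_0,\ 3g\omega(\theta-\kappa)/8\}$.

Using Lemma 2, choose $t_1\ge t_0$ so that the following hold for $t\ge t_1$. Inequality (9) is valid, $\kappa t\ge K$, and $\varphi(t)\ge1$. In addition, every arm with no tracking pulls by time $t$ satisfies
$$|\log N_a(s)-\log\varphi(t)-\gamma\log(s/t)|\le\sigma\quad\text{for }s\in[\kappa t,t].\tag{12}$$
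These choices do not depend on $p$. Now fix
$$0<p<\min\Big\{\frac1{4mM},\ \frac1{2t_1},\ \frac{g\omega}{8K}\Big\}.$$
Finally, fix $\zeta\in(0,1/2]$ such that
$$3g\zeta(\kappa_1s)^{-\gamma/2}<p(\varphi(s)+1)^{-1/2}\quad\text{for all }s\ge1.\tag{13}$$

For a horizon $T$, let $G_T$ be the intersection of two independent events. The first is the event of Lemma 5(3) for the light arms, with $\bar u=\log(\varphi(T)+1)$. The second is that $|B_a(n)|/n\le\zeta n^{-\gamma/2}$ for all $n\ge1$ and all other arms. By Lemma 5, $G_T$ satisfies (5).

**Step 4: no light arm receives a tracking pull.** Work on $G_T$. Suppose that no light arm has received a tracking pull by time $t$, where $K\le t<T$. We prove the same for $t+1$.

For $K\le s\le t$ and $w\in W$, we have $\langle w,\hat\mu(s)\rangle\ge1-\zeta-2pmM>0$. By Lemma 4, $w(s)$ lies in $W$ and maximizes $\langle w,\hat\mu(s)\rangle$ there. Denote its index by $z(s)$. In particular, the deficit of each light arm at time $t$ is at most $2pt-1$.

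If $t<t_1$, this bound is negative. The largest deficit is nonnegative, so we are done. Assume from now on that $t\ge t_1$.

*(a) All deficits are regularly small.* Let $t_0\le s\le t$. By Lemma 2, the left side of (11) bounds the number of pulls up to time $s$ that are not tracking pulls of a filler. Hence some integer $s'\in[(\theta-\kappa)s,\theta s]$ is followed by a tracking pull of a filler. That filler has the largest deficit at time $s'$, so
$$D_a(s')\le g\omega s'/8\quad\text{for every arm }a.\tag{14}$$
For a heavy arm, this gives $N_a(s)\ge N_a(s')\ge3g\omega s'/8$. Together with $N_a\ge1$, it follows that $N_a(s)\ge\kappa_1s$ for every heavy arm and all $K\le s\le t$.

*(b) The light arms determine the estimates.* By (a), the two heavy terms in (10) have total magnitude at most $3g\zeta(\kappa_1s)^{-\gamma/2}$ at time $s$. By (3) and (13), we get $z_j(s)=1$ if $U_{j,3}(\log N_{j,3}(s))\ge1$. Likewise, $z_j(s)=0$ if this quantity is at most $-1$.

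Apply the event of Lemma 5(3) at $u=\log\varphi(t)$ and use (12). There is a group $j$ such that, for $s\le t$,
$$z_j(s)=1\ \text{ if }s/t\in R_+,\qquad z_j(s)=0\ \text{ if }s/t\in R_-.$$

*(c) This group has a surplus.* Let $t'$ be the time given by (a) for $s=t$. By (b),
$$X_{j,1}(t')\ge gt'\big[F_{t'}(yt/t')-F_{t'}(xt/t')\big],$$
$$X_{j,1}(t)\le\frac{g\omega t}2+gt\big[F_t(\kappa)+F_t(y+\kappa)-F_t(x-\kappa)\big].$$
Inequality (9) gives $X_{j,1}(t')\ge X_{j,1}(t)+g\omega t/2$. By (14),
$$N_{j,1}(t)\ge N_{j,1}(t')\ge X_{j,1}(t)+\frac{3g\omega t}8.$$
The deficits sum to zero, so some arm has deficit at least $3g\omega t/(8K)>2pt$. No light arm has the largest deficit. This completes the induction.

**Step 5: conclusion.** On $G_T$, we have $N_{1,3}(T)\le\varphi(T)+1$. Obtain $\lambda$ from $\mathbf 1$ by changing the mean of arm $(1,3)$ to $-2/p$. Then $h_W(\lambda)\le-1$, so $\lambda\in\mathrm{Alt}(\mathbf 1)$. Lemma 1 and (5) give (2), exactly as in Step 4 of Appendix D. ∎

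## Appendix G. Auxiliary Results

The next lemma supplies the events used above. Passing from Brownian motion to a stationary Ornstein–Uhlenbeck process is a standard device for such persistence estimates; see [17].

**Lemma 5.** *Let $B_1,B_2,\dots$ be independent standard Brownian motions, let $U_j(u)=e^{-u/2}B_j(e^u)$ for $u\in\mathbb R$, and let $\varepsilon>0$.*

1. *For every $\zeta>0$, the event that $|B_1(n)|/n\le\zeta n^{-\gamma/2}$ for all integers $n\ge1$ has positive probability.*
2. *There are $h\ge5$ and $M,c>0$ such that, for every $\bar u\ge0$, the following event has probability at least $ce^{-\varepsilon\bar u}$. We have $|U_1|,|U_2|\le M$ on $[0,\bar u]$. For every integer $i$ with $0\le ih\le\bar u$, we have $U_1\ge1$ and $U_2\le-1$ on $ih+[1,2]$, and $U_1\le-1$ and $U_2\ge1$ on $ih+[3,4]$.*
3. *Let $J_+,J_-\subset\mathbb R$ be disjoint compact sets. There are $m$ and $M,c>0$ such that, for every $\bar u\ge0$, the following event has probability at least $ce^{-\varepsilon\bar u}$. We have $|U_j|\le M$ on $[0,\bar u]$ for all $j\le m$. For every $u\in[0,\bar u]$, some $j\le m$ has $U_j\ge1$ on $u+J_+$ and $U_j\le-1$ on $u+J_-$.*

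*Proof.* **Part 1.** Šidák's inequality [16] states that a centered Gaussian vector $Y$ satisfies
$$\mathbb P(|Y_i|\le y_i\text{ for all }i)\ge\prod_i\mathbb P(|Y_i|\le y_i).$$
Passing to the limit, our event has probability at least $\prod_{n\ge1}\mathbb P(|\mathcal N(0,1)|\le\zeta n^{(1-\gamma)/2})$. This product is positive because the complementary probabilities are summable.

For the other parts, we use the Markov property in the form
$$U_j(u+v)=e^{-v/2}U_j(u)+V_j(v),\qquad v\ge0.$$
The $V_j$ are independent of each other and of the past up to $u$. Each has the law of $e^{-v/2}B(e^v-1)$, for a standard Brownian motion $B$. On a bounded interval, $V_j$ therefore stays uniformly close to any given continuous path from 0 with positive probability.

**Part 2.** Consider a window $[ih,(i+1)h]$ that starts with $(U_1,U_2)\in[-1,1]^2$. With an absolute probability $c_1>0$, we have $V_1,-V_2\in[2,3]$ on $[1,2]$ and $-V_1,V_2\in[2,3]$ on $[3,4]$. This gives the required pattern, and both processes lie in $[-4,4]$ at time $ih+4$.

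For $h\ge5$, the coordinates at the end of the window are then conditionally independent Gaussians, with means in $[-4,4]$ and variances in $[1-e^{-1},1]$. They return to $[-1,1]^2$ with probability at least an absolute constant $c_2>0$.

Choose $h\ge5$ with $c_1c_2/2\ge e^{-\varepsilon h}$. Then choose $M$ so that $\max_j\sup_{[0,h]}|V_j|>M-1$ has probability at most $c_1c_2/2$. Each window now meets all the requirements, including the return to $[-1,1]^2$, with conditional probability at least $e^{-\varepsilon h}$. The state at time 0 lies in $[-1,1]^2$ with positive probability, and there are at most $\bar u/h+1$ windows.

**Part 3.** Choose $r\in(0,1]$ so that the closed $r$-neighborhoods $J_\pm^r$ are disjoint. Choose a multiple $\ell\ge1$ of $r$ with $J_\pm^r\subset(-\ell,\ell)$. Consider the windows $[kr-\ell,kr+\ell]$, for integers $k$ with $-\ell\le kr\le\bar u+\ell$.

Use $2\ell/r$ independent batches of $m_0$ processes, so that $m=2\ell m_0/r$. Assign window $k$ to batch $k\bmod(2\ell/r)$. The windows of each batch are consecutive and cover $[0,\bar u]$. Let $\mathcal Z=\{v\in\mathbb R^{m_0}:\|v\|^2\le2m_0\}$. Call window $k$ *successful* if:

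- some process of its batch is at least 1 on $kr+J_+^r$ and at most $-1$ on $kr+J_-^r$;
- the batch ends the window in $\mathcal Z$;
- all processes of the batch stay in $[-M,M]$ during the window.

Suppose that the batch starts the window in $\mathcal Z$. At least $m_0/2$ of its processes start in $[-2,2]$. Such a process follows the pattern if its $V_j$ is at least 3 on $\ell+J_+^r$ and at most $-3$ on $\ell+J_-^r$. This has a probability $c_3>0$ that does not depend on $m_0$. The first requirement thus fails with probability at most $(1-c_3)^{m_0/2}$.

The squared norm at the end of the window has conditional mean at most $(1+e^{-2\ell})m_0\le3m_0/2$ and conditional variance at most $10m_0$. By Chebyshev's inequality, the second requirement fails with probability at most $40/m_0$.

Choose $m_0$, and then $M$, large enough that the conditional probability of success is at least $e^{-\varepsilon r}$. Each batch starts its first window in $\mathcal Z$ with probability at least $1/2$, by Markov's inequality. There are at most $(\bar u+2\ell)/r+1$ windows in total. All of them are therefore successful with probability at least $ce^{-\varepsilon\bar u}$.

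Finally, for $u\in[0,\bar u]$ and $k=\lfloor u/r\rfloor$, we have $u+J_\pm\subseteq kr+J_\pm^r$. The success of window $k$ provides the required process. ∎
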